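\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}

\title{\textbf{A Short Proof of End-to-End Convergence and Asymptotic Normality
for Conditional Diffusion Models}}
\author{Claude}
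\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Kang, Liu, Peng and Zuo obtained a total variation rate for a conditional
diffusion model with a ReLU drift, and deduced asymptotic normality of the
studentized mean of its samples. We give a short, self-contained proof of both
results, with the same estimator, sampler and rate, and with weaker conditions on
the number of noise draws and the step size. The proof uses one fact twice: the
denoising target differs from the true drift by a bounded, centered residual.
Hoeffding's lemma for this residual controls both training and sampling, so no
stochastic calculus is needed. The error is averaged over the covariate, as in the
original drift estimate, and the same rate holds at fixed covariates outside a set
of vanishing probability. Examples show that exceptional covariates must be allowed.

\vspace{0.5cm}\noindent{\bf KEY WORDS}: Conditional diffusion model,
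End-to-end error analysis, Hoeffding's lemma, Asymptotic normality.
\end{abstract}

\section{Introduction}
Deep nonparametric regression estimates the conditional mean
\[
f_0(x):=\E(Y\mid X=x)
\]
from $n$ independent copies of a pair
$(X,Y)\in\Rb^{d_{\mathcal X}}\times\Rb^{d_{\mathcal Y}}$. Convergence rates for
neural estimators of $f_0$ are well understood, but limit distributions are much
harder to obtain. Jiao, Kang, Liu, Peng and Zuo \cite{JKLPZ} therefore learn the
whole conditional law with a diffusion model, draw $M$ samples from it, and
studentize their mean. Their main result \cite[Theorem 4.1]{JKLPZ} bounds the total
variation (TV) error of the learned law by
\[
\tO\Big(n^{-\frac{1}{2(d_{\mathcal Y}+3)(d_{\mathcal X}+d_{\mathcal Y}+3)}}\Big),
\]
and asymptotic normality \cite[Theorem 4.2]{JKLPZ} is deduced from it.

The original proof has two long parts. The training error is divided into a data
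term, treated by Bernstein's inequality, and a Monte Carlo term, treated by
truncation and a second uniform deviation bound. The sampling error is treated by
time reversal of a stochastic differential equation (SDE), Girsanov's theorem, and
a localization argument on path space.

Both parts can be replaced by short computations. Let $Y_t$ be the noised response,
$V_t$ the denoising target and $b$ the true drift. The residual
\[
\eta_t:=V_t-b(t,Y_t,X)=\frac{Y-\E(Y\mid Y_t,X)}{\sinh t}
\]
is centered and bounded, although $V_t$ and $b$ are unbounded. Thus training is
least squares with bounded noise. Moreover, an exact reverse step of length $h$ is
\begin{equation}\label{eq:bridge}
Y_{t-h}=Y_t\cosh h+b(t,Y_t,X)\sinh h+\eta_t\sinh h+\sqrt v\,Z',
\end{equation}
where $Z'$ is standard Gaussian and $v$ is close to $2h$. Thus an Euler step
essentially drops the same residual. In both cases Hoeffding's lemma bounds its
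effect.

\subsection{Main Contributions}
\begin{itemize}
\item One exponential moment bounds the entire training error, with no separate
Monte Carlo term. As a result, $m\ge n$ noise draws suffice, in place of
$m>n^{(d_{\mathcal X}+d_{\mathcal Y}+5)/(d_{\mathcal X}+d_{\mathcal Y}+3)}$.
\item One inequality for Gaussian mixtures bounds both the initialization error
and the discretization error. It replaces the reverse SDE, Girsanov's theorem and
localization.
\item The resulting bound is in Kullback--Leibler (KL) divergence, which adds over
independent samples. Asymptotic normality then follows from the classical central
limit theorem, with no estimate of the moments of the generated law.
\end{itemize}
The approximating network, the covering bound and the early stopping bound are
also obtained directly. No lemma of \cite{JKLPZ}, and no theorem on diffusion
models or neural networks, is assumed.

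\subsection{Related Work}
\noindent\textbf{End-to-end analysis:}
The division into approximation, estimation and sampling errors appears in
\cite{Oko,CHZW} and, for conditional models, in \cite{Fu,JKLPZ}. A streamlined
treatment of the unconditional problem is given in \cite{SAL}. Chang, Jiao, Kang and
Shi \cite{CJKS} use a double-sum loss like the one below and reach minimax rates in
covariate-averaged TV distance, by a more elaborate approximation argument. Gao and
Jiao \cite{GJ} reach nearly optimal unconditional rates. They treat training as
regression with one noise draw per observation, and compare laws on path space.
Zhu \cite{Zhu} studies a fully discrete conditional model whose loss integrates the
noise exactly. These results concern other estimators. Our aim is to simplify the
proof for the estimator of \cite{JKLPZ}, and we do not improve its rate.

\medskip\noindent\textbf{Sampling in discrete time:}
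The Girsanov argument in \cite{JKLPZ} follows \cite{CCLLSZ}. The Gaussian bridge
behind \eqref{eq:bridge}, and the comparison of reverse kernels in KL divergence,
are already used in \cite{Ho}; see also \cite{Lu}. Closest to our sampling step is
the work of Reeves and Pfister \cite{RP}. They also view the exact kernel as a
Gaussian mixture, and show that matching its mean leaves a second-order error.
Their two chains have the same noise variance, and their main proof uses the I-MMSE
identity. We use instead the second-moment formula for Gaussian mixtures, familiar
from minimax testing \cite{IS}, and allow the unequal variances of the Euler scheme.

\medskip\noindent\textbf{Regression and approximation:}
The regression form of score matching is due to Vincent \cite{Vincent}. Writing a
two-sample statistic as an average of sums of independent terms is Hoeffding's
device \cite[Section 5]{Hoeffding}; Birrell \cite{Birrell} gives other concentration
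bounds for sample reuse in score matching. Our exponential moment is an offset
inequality for square loss, as in \cite{LRS}. The approximant is McShane's extension
\cite{McShane}, realized by ReLU networks in \cite{BJK,JR}. The covering argument is
the usual rounding of parameters \cite{SH}. The derivative bounds for $b$ are those
of \cite[Appendix A]{JKLPZ}, with a shorter derivation. These tools are known; the
contribution is the proof obtained by organizing them around $\eta_t$.

\subsection{Notations and Paper Organization}
Put $d:=d_{\mathcal Y}$ and $D:=d_{\mathcal X}+d_{\mathcal Y}$. The covariate has law
$P_X$ on $[0,B]^{d_{\mathcal X}}$. The early stopping time, called $T_0$ in
\cite{JKLPZ}, is $\tau$. We write $\|\cdot\|$ for Euclidean and operator norms, and
$a_+:=\max(a,0)$. The symbols $\lesssim$, $\asymp$ and $\cO$ hide constants that
depend only on the dimensions, $B$, and the constants in the assumptions and
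parameter choices. The symbol $\tO$ also hides powers of $\log n$. Throughout, $n$ is
large.

Sections \ref{sec:prel} and \ref{sec:setting} fix the tools and the model. Section
\ref{sec:main} states the theorems, Section \ref{sec:sketch} states the intermediate
results, and Section \ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
Besides the classical limit theorems, the proofs use two standard facts.

\medskip\noindent\textbf{Hoeffding's Lemma} \cite{Hoeffding}: If a real random
variable $\zeta$ has $\E\zeta=0$ and $|\zeta|\le a$, then $\E e^{\zeta}\le e^{a^2/2}$.

\medskip\noindent\textbf{Divergences} \cite{CT}: For densities $p$ and $q$, let
$\TV(p,q):=\int(p-q)_+$ and $\KL(p|q):=\int p\log(p/q)$. Pinsker's inequality states
that $\TV^2\le\KL/2$. The KL divergence does not increase on passing to marginals.
For two Markov chains, it equals the divergence of the initial laws plus the sum of
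the divergences of the transition kernels, averaged under the first chain. In
particular, it is additive over products.

\begin{definition}[ReLU DNNs]\label{def:nn}
The class $\NN=\NN(L,W,J,K,\kappa,\gamma_1,\gamma_2)$ consists of the maps
\[
s=A_l\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ A_1:\
[\tau,T]\times\Rb^d\times[0,B]^{d_{\mathcal X}}\to\Rb^d,\qquad l\le L,
\]
with the following properties. The $A_k$ are affine maps between spaces of dimension
at most $W$. Together they have at most $J$ nonzero coefficients, each at most
$\kappa$ in absolute value. Finally, $\|s\|\le K$, and $s(t,y,x)$ is
$\gamma_1$-Lipschitz in $y$ and $\gamma_2$-Lipschitz in $t$.
\end{definition}

\section{Problem Setting}\label{sec:setting}
We recall the procedure of \cite{JKLPZ}.

\medskip\noindent\textbf{Forward Process:}
Let $\sigma_t^2:=1-e^{-2t}$. The Ornstein--Uhlenbeck process starts at $Y_0=Y$. Given
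$X$ and the path up to time $t$, the law of $Y_{t+h}$ is
$\cN(e^{-h}Y_t,\sigma_h^2I_d)$. Let $p_t(\cdot|x)$ be the density of $Y_t$ given
$X=x$. The drift and the denoising target are
\[
b(t,y,x):=y+2\nabla_y\log p_t(y|x),\qquad
V_t:=Y_t-2(Y_t-e^{-t}Y)/\sigma_t^2 .
\]

\noindent\textbf{Score Matching:}
Let $(X_i,Y^i)_{i\le n}$ be the data. Independently draw $t_j\sim U[\tau,T]$ and
$Z_j\sim\cN(0,I_d)$ for $j\le m$, and set
\[
U_{ij}:=(t_j,\ e^{-t_j}Y^i+\sigma_{t_j}Z_j,\ X_i),\qquad
V_{ij}:=e^{-t_j}Y^i-(1+e^{-2t_j})Z_j/\sigma_{t_j}.
\]
Each pair $(U_{ij},V_{ij})$ has the law of $(U,V):=((t,Y_t,X),V_t)$, where $t$ is an
independent uniform time. The estimator is any measurable choice of
\begin{equation}\label{eq:erm}
\wh s\in\mathop{\arg\min}_{s\in\NN}\wh{\mathcal L}(s),\qquad
\wh{\mathcal L}(s):=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\|s(U_{ij})-V_{ij}\|^2 .
\end{equation}
For a deterministic function $s$, define the risks
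\[
\cR_x(s):=\E\big[\|s(U)-b(U)\|^2\,\big|\,X=x\big],\qquad
\cR(s):=\int\cR_x(s)\,P_X(\dd x).
\]

\noindent\textbf{Euler--Maruyama Discretization:}
Fix times $T=r_0>\cdots>r_N=\tau$, and let $h_k:=r_k-r_{k+1}$. Starting from
$\check Y_0\sim\cN(0,I_d)$, iterate
\begin{equation}\label{eq:euler}
\check Y_{k+1}=\check Y_k+h_k\,\wh s(r_k,\check Y_k,x)+\sqrt{2h_k}\,\check Z_k
\end{equation}
with fresh standard Gaussian vectors $\check Z_k$. Let $\check p_\tau(\cdot|x)$ be the
density of $\check Y_N$ given $\wh s$.

\medskip\noindent\textbf{Statistical Inference:}
Run \eqref{eq:euler} independently $M$ times. Let $\overline Y_x$ and $\wh S_x^2$ be
the sample mean and sample covariance matrix of the outputs, and put
\[
\wh T_x:=\sqrt M\,\wh S_x^{-1}\big(\overline Y_x-f_0(x)\big).
\]
For $M>d$ the inverse exists almost surely, since the samples have a density.

\section{Theoretical Analysis}\label{sec:main}
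The assumptions are those of \cite{JKLPZ}.

\begin{assumption}[Bounded Support]\label{a1}
Every density $p_0(\cdot|x)$ vanishes outside $[0,1]^d$.
\end{assumption}
\begin{assumption}[Lipschitz Continuity]\label{a2}
Every density $p_0(\cdot|x)$ is $L_0$-Lipschitz on $\Rb^d$.
\end{assumption}
\begin{assumption}[Lipschitz Score]\label{a3}
For $t\in[\tau,T]$ and $y\in\Rb^d$, the map $x\mapsto\nabla_y\log p_t(y|x)$ is
$\beta$-Lipschitz.
\end{assumption}

The tuning parameters satisfy
\begin{equation}\label{eq:tuning}
\begin{gathered}
\epsilon:=n^{-\frac1{D+3}},\qquad \tau\asymp\epsilon^{\frac1{d+3}},\qquad
T\asymp\log n\ \text{ with }\ e^{-2T}\lesssim\tau,\\
\max_kh_k\lesssim\tau^5,\qquad m\ge n.
\end{gathered}
\end{equation}
The network parameters are those of \cite[Lemma 5.6 and Theorem 5.8]{JKLPZ}: for some
$\xi\in[1,2d\tau^{-2}]$,
\begin{equation}\label{eq:size}
\begin{gathered}
L\asymp\log n,\qquad
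W\asymp T\tau^{-3}\xi^d(\log n)^{\frac{d+1}2}\epsilon^{-(D+1)},\qquad
J\asymp W\log n,\\
K\asymp\frac{\sqrt{\log n}}{\tau},\qquad
\kappa\asymp\frac{T\sqrt{\log n}}{\tau^3},\qquad
\gamma_1\asymp\frac1{\tau^2},\qquad
\gamma_2\asymp\frac{\sqrt{\log n}}{\tau^3},
\end{gathered}
\end{equation}
with sufficiently large fixed constants.

\begin{theorem}[End-to-End Convergence Rate]\label{th:main}
Under Assumptions \ref{a1}--\ref{a3} and the choices
\eqref{eq:tuning}--\eqref{eq:size},
\[
\E\int\TV\big(\check p_\tau(\cdot|x),p_0(\cdot|x)\big)\,P_X(\dd x)
=\tO(\sqrt\tau)=\tO\Big(n^{-\frac1{2(d+3)(D+3)}}\Big).
\]
The same bound holds for $\E\,\TV(\check p_\tau(\cdot|x),p_0(\cdot|x))$, uniformly
over $x$ outside a deterministic set $E_n$ with $P_X(E_n)\le(\log n)^{-2}$.
\end{theorem}

\begin{remark}
The conditions $m>n^{(D+5)/(D+3)}$ and $\max_kh_k\lesssim\tau^6$ of \cite{JKLPZ} imply
ours. That paper writes the choices of $\tau$ and $T$ with $\cO(\cdot)$, and uses
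them in the two-sided sense of \eqref{eq:tuning}. The constraints $\gamma_1,\gamma_2$
are part of its network structure and enter its sampling bound. Its appendix also
clips the input $y$ to a large cube. This is optional here: our proof applies to any
subclass of $\NN$ containing a network of risk $\tO(\tau)$, and clipping to a cube
that contains $[-R,R]^d$ does not affect the estimates for the network built in
Appendix \ref{app:approx}.
\end{remark}

\begin{theorem}[Asymptotic Normality]\label{th:clt}
In the setting of Theorem \ref{th:main}, let $M\to\infty$ with
$n\ge M^{(d+3)(D+4)}$. Then, for $Z\sim\cN(0,I_d)$ and every bounded continuous
$\varphi$,
\[
\E\int\Big|\E\big[\varphi(\wh T_x)\,\big|\,\wh s\,\big]-\E\varphi(Z)\Big|\,
P_X(\dd x)\longrightarrow0 .
\]
In particular, $\wh T_X$ converges weakly to $\cN(0,I_d)$ at an independent test
covariate $X\sim P_X$. So does $\wh T_x$ at every fixed $x$ that eventually lies
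outside $E_n$.
\end{theorem}

\begin{remark}[The role of the covariate]\label{rem:x}
The statements in \cite{JKLPZ} leave the quantifier on $x$ implicit. The proof there
fixes $x$, but then invokes a drift estimate that is averaged over $P_X$. Read as
claims about \emph{every} fixed $x$, both theorems are false under Assumptions
\ref{a1}--\ref{a3}; see Appendix \ref{app:counter}. We have therefore made the average
explicit. Our fixed-$x$ conclusions cover every atom of $P_X$. By the Borel--Cantelli
lemma, they also cover $P_X$-almost every $x$ along geometrically growing sample
sizes. We do not decide whether an additional lower bound on the density of $X$ would
remove the exceptional set.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
All results in this section are under the hypotheses of Theorem \ref{th:main}. Write
\[
\cK_x:=\KL\big(p_\tau(\cdot|x)\,\big|\,\check p_\tau(\cdot|x)\big).
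\]
Pinsker's inequality gives, for each $x$,
\begin{equation}\label{eq:split}
\TV(\check p_\tau,p_0)\le\sqrt{\cK_x/2}+\TV(p_\tau,p_0).
\end{equation}
We bound the risk of $\wh s$, convert it into a bound on $\cK_x$, and then treat the
last term. The following lemma contains what we need to know about the drift.

\begin{lemma}\label{lem:drift}
For $t\ge\tau$, the residual $\eta_t:=V_t-b(t,Y_t,X)$ satisfies
\begin{equation}\label{eq:residual}
\E(\eta_t\mid Y_t,X)=0,\qquad\|\eta_t\|\le\sqrt d/\tau .
\end{equation}
Moreover,
\begin{equation}\label{eq:lip}
\|b\|\lesssim(1+\|y\|)\tau^{-1},\qquad
\|\nabla_yb\|\lesssim\tau^{-2},\qquad
\|\partial_tb\|\lesssim(1+\|y\|)\tau^{-3}.
\end{equation}
\end{lemma}

\subsection{Bound $\E\,\cR(\wh s)$}
A minimum of cones approximates $b$ and inherits its Lipschitz bounds.
\begin{lemma}[Approximation Error]\label{lem:approx}
There is $s^\circ\in\NN$ with $\cR(s^\circ)=\tO(\tau)$.
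\end{lemma}
The first application of Hoeffding's lemma to \eqref{eq:residual} gives an oracle
inequality.
\begin{lemma}[Statistical Error]\label{lem:stat}
For every $s\in\NN$, we have $\E\,\cR(\wh s)\le8\cR(s)+\tO(\tau)$.
\end{lemma}

\subsection{Bound $\cK_x$}
The second application shows that a small centered perturbation of a Gaussian costs
only the fourth power of its size.
\begin{lemma}\label{lem:mix}
Let $\zeta\in\Rb^d$ be independent of $Z\sim\cN(0,I_d)$, with $\E\zeta=0$ and
$\|\zeta\|\le a$. Let $q$ be the density of $\zeta+\sqrt vZ$. For $w\ge v>0$ and
$c\in\Rb^d$,
\[
\KL\big(q\,|\,\cN(c,wI_d)\big)\le
\frac{a^4}{2v^2}+\frac d2\Big(\frac wv-1\Big)^2+\frac{\|c\|^2}{2w}.
\]
\end{lemma}
We apply this lemma to $Y_T$ and to each reverse step \eqref{eq:bridge}.
\begin{theorem}\label{th:sampling}
For every $x$ and every value of $\wh s\in\NN$, we have
$\cK_x\lesssim T\,(\cR_x(\wh s)+\tau)$.
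\end{theorem}

\subsection{Bound $\TV(p_\tau,p_0)$}
The function $(p_0-p_\tau)_+$ vanishes outside the unit cube, so no tail estimate is
required.
\begin{theorem}\label{th:stop}
For every $x$, we have $\TV(p_\tau(\cdot|x),p_0(\cdot|x))\lesssim\sqrt\tau$.
\end{theorem}

\section{Conclusion}\label{sec:con}
The two main results of \cite{JKLPZ} follow from the boundedness of the denoising
residual, together with an explicit network and a parameter count. The residual is
both the noise in the regression problem and the term that the sampler omits, which
is why the same inequality controls training and sampling. A guarantee at every
covariate would require assumptions on the design and a local analysis of the
minimizer.

\section*{Appendix}
Appendices \ref{app:drift}--\ref{app:stop} prove the results of Section
\ref{sec:sketch}, and Appendix \ref{app:main} proves the two main theorems. Appendix
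\ref{app:counter} supports Remark \ref{rem:x} and is not used in the proofs.

\appendix
\section{Residual and Lipschitz Continuity}\label{app:drift}
\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $\mu(t,y,x):=\E(Y\mid Y_t=y,X=x)\in[0,1]^d$. Differentiating the Gaussian kernel
gives Tweedie's formula $\nabla_y\log p_t=(e^{-t}\mu-y)/\sigma_t^2$. Since
$2e^{-t}/\sigma_t^2=1/\sinh t$ and $2/\sigma_t^2=1+\coth t$, we obtain
\begin{equation}\label{eq:tweedie}
b=\frac{\mu}{\sinh t}-y\coth t,\qquad V_t=\frac{Y}{\sinh t}-Y_t\coth t .
\end{equation}
Subtraction gives $\eta_t=(Y-\mu)/\sinh t$, and hence \eqref{eq:residual}.

The posterior density of $Y$ is proportional to $p_0(z|x)e^{H(z)}$, where
\begin{equation}\label{eq:posterior}
H(z):=\frac{\langle y,z\rangle}{2\sinh t}-\frac{\coth t-1}{4}\|z\|^2 .
\end{equation}
Thus any partial derivative in $t$ or $y$ is a posterior covariance,
$\partial\mu=\mathrm{Cov}(Y,\partial H(Y))$. For $t\ge\tau$, the functions $1/\sinh t$
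and $\coth t$ are $\cO(\tau^{-1})$, and their derivatives are $\cO(\tau^{-2})$. As $Y$
is bounded, $\|\nabla_y\mu\|\lesssim\tau^{-1}$ and
$\|\partial_t\mu\|\lesssim(1+\|y\|)\tau^{-2}$. Now \eqref{eq:lip} follows from
\eqref{eq:tweedie}.
\end{proof}

Each moment of $Y_t$ given $X=x$ is bounded uniformly in $t$ and $x$. By the lemma,
the same is true of $\tau b(t,Y_t,x)$ and $\tau V_t$ for $t\ge\tau$. We use these
bounds freely below.

\section{Approximation and Statistical Errors}
Put $R:=1+2\sqrt{\log n}$ and
\[
Q:=[\tau,T]\times[-R,R]^d\times[0,B]^{d_{\mathcal X}},\qquad
\cR_Q(s):=\E\big[\|s(U)-b(U)\|^2\,\mathbf 1_{U\in Q}\big].
\]
The Gaussian tail bound gives $\mathbb P(U\notin Q)\le2de^{-(R-1)^2/2}=2dn^{-2}$. By
the Cauchy--Schwarz inequality, uniformly over $s\in\NN$,
\begin{equation}\label{eq:tail}
\cR(s)-\cR_Q(s)=\tO(\tau^{-2}/n)=\tO(\tau).
\end{equation}

\subsection{Approximation Error}\label{app:approx}
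\begin{proof}[Proof of Lemma \ref{lem:approx}]
For $u=(t,y,x)$ and $u'=(t',y',x')$, let
\[
\rho(u,u'):=A\big(R\tau^{-3}|t-t'|+\tau^{-2}\|y-y'\|_1+\|x-x'\|_1\big).
\]
By \eqref{eq:lip} and Assumption \ref{a3}, we can fix the constant $A$ so that, on
$Q$, each coordinate $b_i$ is $1$-Lipschitz for $\rho$ and satisfies
$|b_i|\le AR/\tau$. Choose a grid $G\subset Q$ that is $\epsilon$-dense in the maximum
norm, with $|G|\lesssim TR^d\epsilon^{-(D+1)}$. Define
\[
s_i^\circ(u):=\min\Big\{AR/\tau,\ \min_{u'\in G}\big[b_i(u')+\rho(u,u')\big]\Big\}.
\]
This function is $1$-Lipschitz for $\rho$ and satisfies $|s_i^\circ|\le AR/\tau$
everywhere. Hence $s^\circ$ meets the constraints $K,\gamma_1,\gamma_2$. For $u\in Q$
and $u'\in G$ we have $b_i(u)\le b_i(u')+\rho(u,u')\le b_i(u)+2\rho(u,u')$. Therefore,
on $Q$,
\[
0\le s_i^\circ-b_i\lesssim R\tau^{-3}\epsilon\asymp R\tau^{d},
\]
and \eqref{eq:tail} gives $\cR(s^\circ)=\tO(\tau)$.

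It remains to write $s^\circ$ as a network. Since $|a|=a_++(-a)_+$, each cone
$b_i(u')+\rho(\cdot,u')$ takes $2(D+1)$ units in one hidden layer. Their minimum is
computed along a binary tree by $\min(a,c)=a_+-(-a)_+-(a-c)_+$. The resulting network
has depth $\cO(\log|G|)=\cO(\log n)$. Its width and number of nonzero coefficients are
$\cO(|G|)$, and its coefficients are $\cO(R\tau^{-3})$. These are within
\eqref{eq:size}.
\end{proof}

\subsection{Statistical Error}
\begin{proof}[Proof of Lemma \ref{lem:stat}]
\textbf{Exponential moment.} Fix $s\in\NN$. Put $g:=s(U)-b(U)$, $\eta:=V-b(U)$ and
\[
\Delta(s):=\|s(U)-V\|^2-\|b(U)-V\|^2=\|g\|^2-2\langle g,\eta\rangle .
\]
The constant in $K$ is large, so $\|\eta\|\le K$, and $\|g\|\le2K$ when $U\in Q$. Let
$\lambda:=1/(4K^2)$. Hoeffding's lemma and \eqref{eq:residual} give
\[
\E\big[e^{-\lambda\Delta(s)}\,\big|\,U\big]
\le e^{-\lambda\|g\|^2+2\lambda^2K^2\|g\|^2}
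=e^{-\lambda\|g\|^2/2}
\le1-\tfrac\lambda4\|g\|^2\mathbf 1_{U\in Q},
\]
where the last step uses $e^{-z}\le1-z/2$ on $[0,1]$. Thus
$\E e^{-\lambda\Delta(s)}\le e^{-\lambda\cR_Q(s)/4}$.

Let $\Delta_{i,j}(s)$ be $\Delta(s)$ evaluated at $(U_{ij},V_{ij})$. Reading $j$ modulo
$m$, we have
\[
\wh\Delta(s):=\wh{\mathcal L}(s)-\wh{\mathcal L}(b)
=\frac1m\sum_{k=1}^m\ \frac1n\sum_{i=1}^n\Delta_{i,i+k}(s).
\]
Since $m\ge n$, each inner sum has independent terms. By convexity of the exponential,
\begin{equation}\label{eq:mgf}
\E e^{-\lambda n\wh\Delta(s)}\le\big(\E e^{-\lambda\Delta(s)}\big)^n
\le e^{-\lambda n\cR_Q(s)/4}.
\end{equation}

\noindent\textbf{Covering.} Pad all hidden layers with zeros to width $W$, and let
$\Lambda:=\kappa(W+1)$. Consider two networks of equal depth whose coefficients differ
by at most $\delta$. By induction on $k$, the entries of their $k$th layers at input
$u$ are bounded by $\Lambda^k(1+\|u\|)$, and differ by at most
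$k\delta\Lambda^k(1+\|u\|)$. Take $\delta:=(n\sqrt dL\Lambda^L)^{-1}$ and round all
coefficients down to multiples of $\delta$. An outcome is specified by the depth and
by $J$ positions and values, so there are at most
$L\,[LW(W+1)(2\kappa/\delta+2)]^J$ outcomes. For each outcome that occurs, choose one
member of $\NN$ that produces it. This gives a finite set $\cC\subset\NN$ such that
every $s\in\NN$ has a representative $s'\in\cC$ with
\begin{equation}\label{eq:net}
\|s(u)-s'(u)\|\le(1+\|u\|)/n\quad\text{for all }u.
\end{equation}
Since $\epsilon^{-(D+1)}=n\epsilon^2\asymp n\tau^{2d+6}$ and
$\xi^d\lesssim\tau^{-2d}$, we have $\log|\cC|=\tO(J)=\tO(n\tau^3)$.

\medskip\noindent\textbf{Oracle inequality.} By \eqref{eq:mgf}, each variable
$\exp\{\lambda n(\cR_Q(s)-4\wh\Delta(s))/4\}$ has mean at most one. Bounding a maximum
by a sum and using Jensen's inequality, we get
\begin{equation}\label{eq:max}
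\E\max_{s\in\cC}\big\{\cR_Q(s)-4\wh\Delta(s)\big\}
\le\frac{16K^2\log|\cC|}{n}=\tO(\tau).
\end{equation}
Let $s'$ represent $\wh s$. By \eqref{eq:net},
$\cR(\wh s)\le2\cR(s')+\tO(n^{-2})$ and
\[
\E\big|\wh\Delta(s')-\wh\Delta(\wh s)\big|
\le\frac2n\,\E\big[(1+\|U\|)(K+\|V\|)\big]=\tO(\tau).
\]
Together with \eqref{eq:tail} and \eqref{eq:max}, these bounds give
$\E\,\cR(\wh s)\le8\,\E\wh\Delta(\wh s)+\tO(\tau)$. Finally, \eqref{eq:erm} gives
$\E\wh\Delta(\wh s)\le\E\wh\Delta(s)=\cR(s)$ for every fixed $s\in\NN$.
\end{proof}

\section{Bound $\cK_x$}
\begin{proof}[Proof of Lemma \ref{lem:mix}]
Let $\phi$ and $\psi$ be the densities of $\cN(0,vI_d)$ and $\cN(c,wI_d)$, and let
$\zeta'$ be an independent copy of $\zeta$. We have
$q(y)/\phi(y)=\E\exp\{(\langle y,\zeta\rangle-\|\zeta\|^2/2)/v\}$. Jensen's
inequality, Gaussian integration and Hoeffding's lemma give in turn
\[
\KL(q|\phi)\le\log\int\frac{q^2}{\phi}
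=\log\E e^{\langle\zeta,\zeta'\rangle/v}\le\frac{a^4}{2v^2}.
\]
The law $q$ has mean zero and second moment at least $dv$. Since $w\ge v$,
\[
\int q\log\frac\phi\psi
\le\frac d2\Big(\log\frac wv+\frac vw-1\Big)+\frac{\|c\|^2}{2w}.
\]
Add the two bounds, and use $\log z+1/z-1\le(z-1)^2$ for $z\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sampling}]
Fix $s=\wh s$, and take the forward process conditionally on $X=x$. Put
\[
\mathcal E(t):=\E\|(s-b)(t,Y_t,x)\|^2,\qquad\text{so that}\qquad
\int_\tau^T\mathcal E(t)\,\dd t=(T-\tau)\cR_x(s).
\]
A Markov chain read backwards is Markov. We compare $(Y_{r_k})_{k\le N}$ with
$(\check Y_k)_{k\le N}$.

\medskip\noindent\textbf{Initial law.} Write
$Y_T=e^{-T}f_0(x)+\zeta+\sigma_TZ$ with $\zeta=e^{-T}(Y-f_0(x))$. After a translation,
Lemma \ref{lem:mix} applies with $a=\sqrt de^{-T}$, $v=\sigma_T^2$, $w=1$ and
$c=-e^{-T}f_0(x)$. It gives $\KL(p_T|\cN(0,I_d))\lesssim e^{-2T}\lesssim\tau$.

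\medskip\noindent\textbf{One step.} Let $t=r_k$ and $h=h_k$. Given $(Y,Y_t)$, the
density of $Y_{t-h}$ at $z$ is proportional to
\[
\exp\Big(-\frac{\|z-e^{-(t-h)}Y\|^2}{2\sigma_{t-h}^2}
-\frac{\|Y_t-e^{-h}z\|^2}{2\sigma_h^2}\Big).
\]
This is a Gaussian density with covariance $vI_d$, where $2/v=\coth h+\coth(t-h)$. By
\eqref{eq:tweedie}, its mean is
\[
\frac{Y\sinh h+Y_t\sinh(t-h)}{\sinh t}=Y_t\cosh h+V_t\sinh h .
\]
This proves \eqref{eq:bridge}, with $Z'$ independent of $(Y,Y_t)$. The Euler kernel at
$y$ is $\cN(y+hs,2hI_d)$. So, given $Y_t=y$, Lemma \ref{lem:mix} bounds the divergence
between the two kernels, with
\[
\zeta=\eta_t\sinh h,\qquad w=2h,\qquad
c=h(s-b)+(1-\cosh h)y+(h-\sinh h)b .
\]
By \eqref{eq:residual}, $\zeta$ is centered and we may take $a\lesssim h/\tau$. The
inequalities $1\le z\coth z\le1+z$ for $z>0$ give $0\le w/v-1\lesssim h/\tau$, and
hence $v\asymp h$. Also $\E\|c\|^2\lesssim h^2\mathcal E(t)+h^4\tau^{-2}$. The
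divergence, averaged over $Y_t$, is therefore
\[
\lesssim h^2\tau^{-4}+h\,\mathcal E(t)\lesssim h\,(\tau+\mathcal E(t)).
\]

\noindent\textbf{Summation.} The chain rule and passage to the last marginal give
\[
\cK_x\lesssim T\tau+\sum_kh_k\,\mathcal E(r_k).
\]
For $t\in[r_{k+1},r_k]$ we have $\E\|Y_{r_k}-Y_t\|^2\lesssim h_k$. The constraints
$\gamma_1,\gamma_2$ on $s$ and the bounds \eqref{eq:lip} on $b$ then yield
\[
\mathcal E(r_k)\lesssim\mathcal E(t)+\tau^{-4}h_k+\tau^{-6}h_k^2\log n
\lesssim\mathcal E(t)+\tau .
\]
Integrate over $[r_{k+1},r_k]$ and sum over $k$.
\end{proof}

\section{Bound $\TV(p_\tau,p_0)$}\label{app:stop}
\begin{proof}[Proof of Theorem \ref{th:stop}]
For $y\in[0,1]^d$, Assumption \ref{a2} and $e^{d\tau}\ge1$ give
\[
p_\tau(y|x)=e^{d\tau}\,\E\,p_0\big(e^\tau(y-\sigma_\tau Z)\,\big|\,x\big)
\ge p_0(y|x)-L_0\sqrt d\,\big(e^\tau-1+e^\tau\sigma_\tau\big).
\]
Hence $(p_0-p_\tau)_+\lesssim\sqrt\tau$ on the unit cube, and this function vanishes
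elsewhere. Its integral is the TV distance.
\end{proof}

\section{Proof of Main Results}\label{app:main}
\begin{proof}[Proof of Theorem \ref{th:main}]
Lemmas \ref{lem:approx} and \ref{lem:stat} give $\E\,\cR(\wh s)=\tO(\tau)$. By Theorem
\ref{th:sampling},
\begin{equation}\label{eq:KL}
\overline{\cK}:=\int\E\,\cK_x\,P_X(\dd x)=\tO(\tau).
\end{equation}
Let $E_n:=\{x:\E\,\cK_x>(\log n)^2\,\overline{\cK}\}$. Markov's inequality gives
$P_X(E_n)\le(\log n)^{-2}$. Both assertions now follow from \eqref{eq:split}, Jensen's
inequality and Theorem \ref{th:stop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
The condition on $n$ gives $M\tau\lesssim n^{-1/((d+3)(D+3)(D+4))}$, so
$M\cdot\tO(\tau)\to0$. Fix $x$. Let $T_x^*$ be the studentized statistic computed from
the ideal sample
\[
e^{-\tau}Y^{(i)}+\sigma_\tau Z^{(i)}\sim p_\tau(\cdot|x),\qquad i\le M,
\]
where all $Y^{(i)}\sim p_0(\cdot|x)$ and $Z^{(i)}\sim\cN(0,I_d)$ are independent. Write
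$\overline Y$ and $\overline Z$ for their means. The numerator of $T_x^*$ is
\[
e^{-\tau}\sqrt M\,(\overline Y-f_0(x))+\sigma_\tau\sqrt M\,\overline Z
-\sqrt M(1-e^{-\tau})f_0(x).
\]
The last two terms tend to zero in probability. By the central limit theorem, the
first converges weakly to $\cN(0,\Sigma_x)$, where $\Sigma_x:=\mathrm{Cov}(Y\mid X=x)$.
This matrix is invertible because $Y$ has a conditional density. The sample covariance
tends to $\Sigma_x$, by bilinearity and the law of large numbers. Hence $T_x^*$
converges weakly to $\cN(0,I_d)$.

Given $\wh s$, the KL divergence between the ideal sample and the generated sample is
$M\cK_x$. By Pinsker's and Jensen's inequalities,
\[
\E\Big|\E\big[\varphi(\wh T_x)\,\big|\,\wh s\,\big]-\E\varphi(Z)\Big|
\le\|\varphi\|_\infty\sqrt{2M\,\E\,\cK_x}+\big|\E\varphi(T_x^*)-\E\varphi(Z)\big| .
\]
Both terms tend to zero if $x$ eventually lies outside $E_n$. Their integrals against
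$P_X$ also tend to zero, the first by \eqref{eq:KL} and the second by dominated
convergence.
\end{proof}

\section{Exceptional Covariates}\label{app:counter}
Let $d=d_{\mathcal X}=B=1$. For a $1$-Lipschitz function $\theta:[0,1]\to[0,1]$,
consider
\[
p_0(y|x)\propto y(1-y)e^{\theta(x)y}\,\mathbf 1_{[0,1]}(y).
\]
Assumptions \ref{a1} and \ref{a2} hold with an absolute constant $L_0$. For Assumption
\ref{a3} we use the Brascamp--Lieb inequality \cite{BL}: a density $e^{-\psi}$ on an
interval with $\psi''\ge\alpha>0$ has variance at most $1/\alpha$. By
\eqref{eq:posterior}, the posterior variance of $Y$ is then at most
$\min(1,e^{2t}-1)$. The derivative of the score in $\theta$ is this variance divided
by $2\sinh t$, so it lies between $0$ and $\min\{1/(2\sinh t),e^t\}\le2$. Thus
Assumption \ref{a3} holds with $\beta=2$. The derivative of the mean of $p_0$ in
$\theta$ is its variance, which is bounded below. Parameters at distance $r$ therefore
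give laws whose means differ by $\gtrsim r$, and whose TV distance is $\gtrsim r$.

\medskip\noindent\textbf{The rate.} Compare the models $\theta\equiv0$ and
$\theta(x)=(r-x)_+$. The laws of the two training samples are within $nP_X([0,r))$ in
TV distance. By the triangle inequality, every estimator has expected TV error
$\gtrsim r\,(1-nP_X([0,r)))$ at $x=0$ in one of the two models. If $X\sim U[1/2,1]$ and
$r=1/2$, even consistency fails. Full support does not restore a uniform rate. If
$P_X([0,r))=e^{1-1/r}$ for $0<r\le1$, the choice $r=1/(2\log n)$ gives a worst-case
error $\gtrsim1/\log n$ at $x=0$.

\medskip\noindent\textbf{Normality.} Let $X\equiv0$ and $\theta(x)=x$. Deleting the
weights attached to the input $x$ turns any minimizer in \eqref{eq:erm} into one that
ignores $x$. For this minimizer, $\wh T_1$ has the law of
$\wh T_0+\sqrt M\,\wh S_0^{-1}(f_0(0)-f_0(1))$. At the atom $x=0$, the comparison in
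Appendix \ref{app:main} shows that $\wh T_0$ is tight and that $\wh S_0^2\to\Sigma_0$
in probability. Hence $|\wh T_1|\to\infty$ in probability.

\end{document}
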